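\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title{A Sign Criterion for the Convergence Rate of\\
Learned Discretizations of the Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discretizations of the total variation defined by a bank of interpolation filters, as trained in bilevel learning, and ask how the filters determine the accuracy of the lower-level solution. To each filter we attach an explicit analytic function, its defect. Suppose that in every direction two filters have defects of the same order and opposite sign. Then, under the usual Lipschitz assumption on the dual field, the squared $L^2$ error of the denoised image has the optimal order $h$ in the pixel size. If an arc of directions has no such pair, the error for a disc is larger by a power of $1/h$. For almost every bank the criterion is a convex hull test on first moments, and the error for a disc has order exactly $h$ or exactly $h^{2/3}$. As applications, we prove the optimal rate for Condat's discretization, and we show that two $2\times2$ filters attain a rate which no single filter of fixed size attains.
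\end{abstract}

\section{Introduction}
Total variation (TV) denoising \cite{ROF} reconstructs an image from a datum $u$ by solving
\begin{equation}\tag{P}\label{P}
 x^*=\arg\min_x\Big\{E(x):=\tfrac12\|x-u\|^2+\lambda\TV(x)\Big\}.
\end{equation}
On a grid of pixel size $h$, the two components of the discrete gradient $Dx$ sit at different locations, so its Euclidean norm can be formed in many ways. Plain forward differences blur some oblique edges. Condat \cite{Condat} obtained visibly sharper results by interpolating the dual variable onto three grids; see also \cite{HRH}. Chambolle and Pock \cite{CPlearn} replaced these interpolations by a learnable bank $K=(K^1,\dots,K^n)$ of filters, which defines
\[
 \TV_K(x)=\min\{\|q\|_1: K^*q=Dx\}.
\]
With the exact solution $x^*$ as the target, the filters are trained through the bilevel problem
\begin{equation}\tag{B}\label{B}
\begin{aligned}
 \min_K\quad&\big\{\cL_h(K):=\|\hat x(K)-x^*\|^2\big\}\\
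 \text{s.t.}\quad&\hat x(K)=\arg\min_x\Big\{E_h(x):=\tfrac12\|x-u\|^2+\lambda\TV_K(x)\Big\}.
\end{aligned}
\end{equation}

Bogensperger, Ehrhardt, Pock, Salehi and Wong \cite{BEPSW} train such filters on natural images with an adaptively inexact piggyback method. They choose eight filters of size $5\times5$ heuristically, and they motivate the model by the aim of bringing both components to a common location. This raises a question. Which property of a bank makes it accurate, and is it the number of filters, their size, or the common location that matters?

Error estimates are known for particular hand-crafted schemes. For standard finite differences and bounded data, mollification arguments in the style of Wang and Lucier \cite{WL} bound the squared error by $O(h^{1/2})$; see the survey \cite{CPsurvey}. Caillaud and Chambolle \cite{CC}, whose work is the closest to ours, showed that forward differences have an energy error of exact order $h^{2/3}$ for a straight edge in one diagonal direction. They also proved the optimal order $h$ for a scheme based on Raviart--Thomas fields, assuming a Lipschitz dual solution. The same order holds for Crouzeix--Raviart elements \cite{CPcr}. The Lipschitz assumption can fail \cite{BTW}, and rates under weaker assumptions are given in \cite{BK}. For Condat's scheme and for general banks, $\Gamma$-convergence is known \cite{CPsurvey,CPlearn}, but we know of no result that determines their rate.

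In this paper, we show that the optimal rate comes from cancellation between filters. Every finitely supported filter slightly rotates the gradient of an oblique edge. If all filters rotate it the same way, the minimizer blurs the edge to reduce the effect. If two filters rotate it in opposite ways, the edge can be shared between them and stays sharp. The contributions are the following:
\begin{itemize}
\item We define an explicit set $\Sigma(K)$ of directions in which no two filters are opposed. If it is empty, then $\cL_h(K)=O(h)$ for all data with a Lipschitz dual field (Theorem~\ref{th:upper}). This covers Condat's scheme. If it is infinite, the loss for a disc is larger by a power of $1/h$, and we find the exact power when all filters have the same order (Theorem~\ref{th:lower}).
\item For almost every bank, the loss for a disc has order $h$ or $h^{2/3}$, according to whether the origin lies in the convex hull of $n$ first-moment vectors. Successful training must approach this convex hull condition (Corollaries~\ref{cor:generic} and \ref{cor:learn}).
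\item The best rate of a single $r\times r$ filter is exactly $h^{(4r-2)/(4r-1)}$, whereas two $2\times2$ filters reach $h$ (Corollary~\ref{cor:size}). A common location is neither necessary nor sufficient for the optimal rate.
\end{itemize}
Along the way we obtain the bound $O(h^{2/3})$ for every bank, with no assumption on the dual field (Theorem~\ref{th:all}).

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and pairing of $L^2(\R^2)$. Pixels are squares of side $h$ centred at the points $p\in h\Z^2$. Grid functions are identified with piecewise constant functions, so their norms and pairings carry the weight $h^2$. The coordinate vectors are $e_1,e_2$, we set $v^\perp=(v_2,-v_1)$, and the dot product on $\mathbb C^2$ is bilinear. Constants $c,C>0$ do not depend on $h$. Unless stated otherwise, they may depend on $u$, $\lambda$ and $K$. All rates refer to $h\to0$, and
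\[
 \alpha(k):=\frac{2k}{2k+1}.
\]

\section{Filter Banks and Their Defects}
\subsection{Problem Setting}
We work on the whole plane to avoid boundary effects, and we fix $\lambda>0$ and $u\in BV(\R^2)\cap L^\infty(\R^2)$. We use the following standard facts about \eqref{P}; see \cite{intro}. The solution $x^*$ lies in $L^2\cap L^\infty$ and has finite total variation. Moreover, there is a dual field $z$ with
\begin{equation}\label{opt}
 |z|\le1,\qquad f:=\dv z=\frac{x^*-u}{\lambda},\qquad -\langle x^*,f\rangle=\TV(x^*).
\end{equation}
The discrete operators are, for $j=1,2$ and $l=1,\dots,n$,
\[
 (Dx)_j(p)=\frac{x(p+he_j)-x(p)}h,\qquad
 (K^ly)_j(p)=\sum_{a\in\Z^2}\xi^l_j(a)\,y_j(p+ha).
\]
We set $K^*q=\sum_l(K^l)^*q^l$ and $\|q\|_1=h^2\sum_{l,p}|q^l(p)|$. Throughout, we impose the consistency condition of \cite{CPlearn}.

\begin{assumption}\label{as:filter}
For each $l$, the real kernels $\xi^l_1,\xi^l_2$ are supported in a common $r\times r$ square of $\Z^2$, and each of them sums to one.
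\end{assumption}

By weak-$*$ compactness in $\ell^1$, the minimum defining $\TV_K(x)$ is attained whenever the constraint is feasible, and $\TV_K$ is convex and lower semicontinuous on $\ell^2$. Hence $\hat x=\hat x(K)$ exists and is unique. We fix a minimizing field $\hat q$ for $\hat x$. Comparison with $x=0$ gives
\begin{equation}\label{mass}
 \|\hat q\|_1\le\|u\|^2/(2\lambda).
\end{equation}
Some results need the hypothesis used in \cite{CC,CPcr}.

\begin{assumption}\label{as:lip}
The field $z$ in \eqref{opt} can be chosen Lipschitz continuous.
\end{assumption}

\begin{remark}\label{rem:disc}
By \emph{the disc} we mean the datum $u=1_{\{|p|\le1\}}$ with $\lambda<1/2$. Then $x^*=(1-2\lambda)u$, and Assumption~\ref{as:lip} holds with $z(p)=-p/\max(1,|p|^2)$. In this case $\cL_h(K)\ge ch$ for every $K$. Indeed, consider an arc of the circle with slope in $[1/4,1/2]$. In each pixel column that it crosses, it cuts some pixel into two parts of area at least $h^2/32$. Each such pixel contributes at least $ch^2$ to the loss.
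\end{remark}

\subsection{The Defect of a Filter}
The value $y_j(p)$ is located at $p+he_j/2$. Accordingly, with $s(t)=\sinh(t/2)/(t/2)$, we define for $\zeta\in\mathbb C^2$ with $|\zeta_1|,|\zeta_2|<2\pi$
\begin{equation}\label{symbol}
 \kappa^l_j(\zeta)=\frac1{s(\zeta_j)}\sum_a\xi^l_j(a)\,e^{\zeta\cdot(a+e_j/2)},
 \qquad d^l=\kappa^l_1-\kappa^l_2 .
\end{equation}
Note that $\kappa^l_j(0)=1$. We call $d^l$ the \emph{defect} of the filter. We denote its first nonzero homogeneous Taylor term by $P_l$, and we call the degree $k_l\ge1$ of $P_l$ the \emph{order} of the filter. The next lemma shows that the order is finite. Its second part is a Pad\'e construction of the kind used for compact difference schemes \cite{Lele}.

\begin{lemma}\label{lem:order}
Every $r\times r$ filter has order at most $2r-1$, and some $r\times r$ filter has order $2r-1$.
\end{lemma}
\begin{proof}
Consider a nonzero pair $A(t)=\sum_i a_ie^{(i+1/2)t}$, $B(t)=\sum_i b_ie^{it}$, where the index $i$ runs over $r$ consecutive integers. The function
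\[
 t\,(A-sB)=tA-2\sinh(t/2)B
\]
is a nontrivial combination of the $r$ functions $te^{(i+1/2)t}$ and the $r+1$ functions $e^{(i\pm1/2)t}$. It therefore solves a linear differential equation of order $2r+1$ with constant coefficients, and vanishes at $0$ to order at most $2r$. So $A-sB$ vanishes to order at most $2r-1$. The first claim follows because $s(t)d^l(t,0)$ has this form.

Conversely, $A-sB=O(t^{2r-1})$ imposes $2r-1$ linear conditions on $2r$ real coefficients, so it has a nonzero solution. It satisfies $A(0)=B(0)$. If this value were zero, then $r\ge2$, and division by $e^t-1$ would give a pair of size $r-1$ vanishing to order $2r-2$. This contradicts the first part. We may thus normalize $A(0)=B(0)=1$. The kernels $\xi_1(i,i')=a_ib_{i'}$ and $\xi_2(i,i')=b_ia_{i'}$ have defect
\[
 (A/s)(\zeta_1)\,B(\zeta_2)-B(\zeta_1)\,(A/s)(\zeta_2)=O(|\zeta|^{2r-1}).\qedhere
\]
\end{proof}

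\begin{definition}\label{def:opp}
Filters $l$ and $l'$ are \emph{opposed} at $\nu_0\in\Sp$ if there is a real-analytic function $\varrho(t,\nu)>0$ on a neighbourhood of $(0,\nu_0)$ in $\R\times\Sp$ such that
\[
 d^l(t\nu)+\varrho(t,\nu)\,d^{l'}(t\nu)=0 .
\]
We denote by $\Sigma(K)$ the set of directions at which no two filters are opposed.
\end{definition}

\begin{remark}\label{rem:sign}
The function $t^{-k_l}d^l(t\nu)$ is analytic and equals $P_l(\nu)$ at $t=0$. Hence, if $P_l(\nu_0)$ and $P_{l'}(\nu_0)$ are nonzero, the two filters are opposed at $\nu_0$ exactly when
\[
 k_l=k_{l'}\qquad\text{and}\qquad P_l(\nu_0)P_{l'}(\nu_0)<0 .
\]
Each $P_l$ has finitely many zeros on $\Sp$. So $\Sigma(K)$ is either finite or contains an arc.
\end{remark}

\subsection{Band-Limited Smoothing}
Fix a function $\rho$ whose Fourier transform is supported in the unit ball, with
\[
 \int\rho=1,\qquad c(1+|p|)^{-4}\le\rho(p)\le C(1+|p|)^{-4}.
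\]
To obtain one, convolve $(1+|p|)^{-4}$ with the square of a real Schwartz function whose spectrum lies in the ball of radius $1/2$, and normalize. For $0<\eta\le1$ we put
\[
 \varepsilon=h/\eta,\qquad\rho_\varepsilon=\varepsilon^{-2}\rho(\cdot/\varepsilon),\qquad
 \|a\|_\eta=\max_{|\zeta_1|,|\zeta_2|\le3\eta}|a(\zeta)|.
\]
We write $a(\pm h\nabla)$ for the Fourier multiplier with symbol $a(\pm\mathrm{i}h\omega)$. We write $S_\varepsilon g$ for the image with pixel values $(\rho_\varepsilon*g)(p)$.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] Let $a$ be holomorphic near the polydisc defining $\|\cdot\|_\eta$ and real for real arguments. Then $A=a(\pm h\nabla)\rho_\varepsilon$ is real, and for all $v\in\R^2$,
\[
 |A|\le C_0\|a\|_\eta\,\rho_\varepsilon,\qquad \int A=h^2\sum_{p\in h\Z^2}A(p-v)=a(0).
\]
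\item[(ii)] For $g\in L^2\cap L^\infty$, we have $\|S_\varepsilon g\|_\infty\le\|g\|_\infty$ and $\|S_\varepsilon g-g\|_{L^1}\le C_0\,\varepsilon\TV(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By scaling, let $\varepsilon=1$ and $h=\eta$. Fix a smooth cutoff $\beta$ that equals one on the unit ball and is supported in the ball of radius $2$. By Cauchy's estimates, the derivatives of $a(\pm\mathrm{i}\eta\omega)\beta(\omega)$ up to any fixed order are bounded by $C\|a\|_\eta$. Thus $A$ is the convolution of $\rho$ with a function bounded by $C\|a\|_\eta(1+|v|)^{-7}$. The pointwise bound follows from $\rho(p-v)\le C\rho(p)(1+|v|)^4$. The symbol has Hermitian symmetry, so $A$ is real. The spectrum of $A$ contains no nonzero point of $(2\pi/h)\Z^2$, so Poisson summation gives the lattice sum.

(ii) The first bound is clear. Since $\rho$ has a finite first moment, $\|\rho_\varepsilon*g-g\|_{L^1}\le C\varepsilon\TV(g)$. The function $\rho_\varepsilon*|\nabla g|$ varies by at most a constant factor on a pixel. So the oscillation of $\rho_\varepsilon*g$ on a pixel is at most $Ch$ times the mean of $\rho_\varepsilon*|\nabla g|$ there. Summing over the pixels gives an additional error $Ch\TV(g)$.
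\end{proof}

The operator $D_j$ equals $e^{h\partial_j/2}s(h\partial_j)\partial_j$, and the $j$-th component of $(K^l)^*$ equals $e^{h\partial_j/2}s(h\partial_j)\kappa^l_j(-h\nabla)$. Consequently, if $Q^l$ are integrable fields with spectrum in the ball of radius $1/\varepsilon$, and $q^l$ are their values on the grid, then
\begin{equation}\label{transfer}
 \sum_l\kappa^l_j(-h\nabla)Q^l_j=\partial_j(\rho_\varepsilon*x^*)\ \ (j=1,2)
 \quad\Longrightarrow\quad K^*q=DS_\varepsilon x^* .
\end{equation}
Lemma~\ref{lem:kernel}(ii) and the boundedness of $u$ and $x^*$ also give
\begin{equation}\label{compete}
 E_h(\hat x)-E(x^*)\le E_h(S_\varepsilon x^*)-E(x^*)
 \le\lambda\big(\TV_K(S_\varepsilon x^*)-\TV(x^*)\big)+C\varepsilon ,
\end{equation}
where $C$ does not depend on $K$.

\section{Error Analysis}
\subsection{A Bound for Every Bank}
As in \cite{CC,CPcr}, we compare $\hat x$ with discrete versions of the exact primal and dual solutions. Call $\eta\in(0,1]$ \emph{admissible} if $\|\kappa^l_j-1\|_\eta\le1/(4C_0)$ for all $l$ and $j$. For a fixed bank, every small $\eta$ is admissible.

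\begin{lemma}\label{lem:basic}
Let $\eta$ be admissible. With constants independent of $K$ and $\eta$, the following hold.
\begin{enumerate}
\item[(i)] $\TV_K(S_\varepsilon x^*)\le(1+C\min_l\|d^l\|_\eta^2)\TV(x^*)$.
\item[(ii)] There is a bounded grid field $y$ with $|K^ly|\le1+C\|d^l\|_\eta^2$ for all $l$, and
\begin{equation}\label{gap}
 \tfrac14\cL_h(K)+\lambda\big(\|\hat q\|_1-\langle\hat q,Ky\rangle\big)\le E_h(\hat x)-E(x^*)+C\varepsilon .
\end{equation}
Under Assumption~\ref{as:lip}, it also satisfies $|K^ly(p)-z(p)|\le C\varepsilon$ for all $l$ and $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $l$. Let $A_j$, $j=1,2$, be either the kernels $\kappa^l_j(-h\nabla)^{-1}\rho_\varepsilon$ or the kernels $\kappa^l_j(h\nabla)\rho_\varepsilon$. By Lemma~\ref{lem:kernel}, $\rho_\varepsilon/2\le A_j\le2\rho_\varepsilon$ and $|A_1-A_2|\le C\|d^l\|_\eta\rho_\varepsilon$. For $\nu\in\Sp$ and $\bar A=\nu_1^2A_1+\nu_2^2A_2$, we get
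\begin{equation}\label{square}
 |(\nu_1A_1,\nu_2A_2)|=\sqrt{\bar A^2+\nu_1^2\nu_2^2(A_1-A_2)^2}\le\bar A+C\|d^l\|_\eta^2\,\rho_\varepsilon .
\end{equation}
The integral of the right-hand side and all its weighted lattice sums equal $1+C\|d^l\|_\eta^2$.

For (i), use the first pair of kernels. Set $Q^l_j=A_j*\partial_jx^*$, and let all other fields be zero. Then \eqref{transfer} applies. Write $\nabla x^*=\nu|\nabla x^*|$ with $|\nu|=1$. Summing \eqref{square} over the grid and integrating against $|\nabla x^*|$ gives $\|q\|_1\le(1+C\|d^l\|_\eta^2)\TV(x^*)$.

For (ii), let $y_j$ be the grid values of $\big[e^{h\partial_j/2}s(h\partial_j)^{-1}\rho_\varepsilon\big]*z_j$. Then $-D^*y=S_\varepsilon f$, and $(K^ly)_j=A_j*z_j$ with the second pair of kernels. As $|z|\le1$, for every $\nu\in\Sp$ we have
\[
 \nu\cdot K^ly\le\int|(\nu_1A_1,\nu_2A_2)|\le1+C\|d^l\|_\eta^2 .
\]
If $z$ is Lipschitz, then $|A_j*z_j-z_j|\le C\varepsilon$, because $\int A_j=1$ and $0\le A_j\le2\rho_\varepsilon$.

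It remains to prove \eqref{gap}. Expanding the square and using \eqref{opt} gives
\begin{equation}\label{identity}
 E_h(\hat x)-E(x^*)=\tfrac12\cL_h(K)+\lambda\big(\|\hat q\|_1+\langle\hat x,f\rangle\big).
\end{equation}
Summation by parts gives $\langle\hat x,S_\varepsilon f\rangle=-\langle D\hat x,y\rangle=-\langle\hat q,Ky\rangle$. This is valid on the infinite grid: cutting $y$ off between radii $R$ and $2R$ produces a boundary term of size at most $C\|\hat x\|_{L^2(\{|p|\ge R/2\})}$, which tends to zero. Finally, $f\in L^2\cap L^\infty$ has finite total variation. By Lemma~\ref{lem:kernel}(ii), both $\|f-S_\varepsilon f\|_{L^1}$ and $\|f-S_\varepsilon f\|^2$ are at most $C\varepsilon$. Splitting $\hat x=x^*+(\hat x-x^*)$ and using Young's inequality,
\[
 \lambda|\langle\hat x,f-S_\varepsilon f\rangle|\le C\varepsilon+\tfrac14\cL_h(K).
\]
Inserting these relations in \eqref{identity} proves \eqref{gap}.
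\end{proof}

Under Assumption~\ref{as:lip}, we may apply part (ii) with a fixed admissible $\eta$. With \eqref{mass}, this gives
\begin{equation}\label{gaplip}
 \tfrac14\cL_h(K)+\lambda h^2\sum_{l,p}\big(|\hat q^l(p)|-\hat q^l(p)\cdot z(p)\big)\le E_h(\hat x)-E(x^*)+Ch .
\end{equation}
Every term of the sum is nonnegative.

\begin{theorem}\label{th:all}
For every admissible $\eta$,
\begin{equation}\label{uniform}
 \cL_h(K)\le C\Big(\frac h\eta+\max_l\|d^l\|_\eta^2\Big),
\end{equation}
where $C$ depends only on $u$ and $\lambda$. In particular, $\cL_h(K)=O(h^{\alpha(k^-)})=O(h^{2/3})$, where $k^-=\min_lk_l$. Under Assumption~\ref{as:lip}, the left-hand side of \eqref{gaplip} is $O(h^{\alpha(k^+)})$, where $k^+=\max_lk_l$.
\end{theorem}
\begin{proof}
Inequality \eqref{uniform} follows from \eqref{mass}, \eqref{compete} and Lemma~\ref{lem:basic}. Since $\|d^l\|_\eta=O(\eta^{k_l})$, the choice $\eta=h^{1/(2k^-+1)}$ gives the first rate. For the second, use \eqref{compete} and Lemma~\ref{lem:basic}(i) with $\eta=h^{1/(2k^++1)}$ to bound the right-hand side of \eqref{gaplip}.
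\end{proof}

\subsection{Opposed Filters Give the Optimal Rate}
The competitor above uses one filter, and it has to be smoothed over a growing number of pixels. We now smooth over a bounded number of pixels and share each piece of a level line between opposed filters, with weights that depend on its direction.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:lip} hold. If $\Sigma(K)$ is empty, then $\cL_h(K)=O(h)$.
\end{theorem}
\begin{proof}
By \eqref{compete} and \eqref{gaplip}, it suffices to find a fixed $\eta$ such that
\begin{equation}\label{goal}
 \TV_K(S_\varepsilon x^*)\le\TV(x^*)+Ch .
\end{equation}

\emph{Weights.} Let $l,l'$ be opposed at $\nu_0$. Near $(0,\nu_0)$, define
\[
 a^l(t,\nu)=\frac1{\kappa^l_1(t\nu)+\varrho(t,\nu)\kappa^{l'}_1(t\nu)},\qquad a^{l'}=\varrho\,a^l .
\]
Both functions are positive at $t=0$. They extend holomorphically to a disc in $t$, uniformly for $\nu$ in a closed arc around $\nu_0$. By Definition~\ref{def:opp},
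\[
 a^l(t,\nu)\kappa^l_j(t\nu)+a^{l'}(t,\nu)\kappa^{l'}_j(t\nu)=1\qquad\text{for both }j=1,2 .
\]
Give all other filters the weight zero on this arc. Cover $\Sp$ by the interiors of finitely many such arcs. Substitute $t=\zeta\cdot\nu$, and glue the weights with a smooth partition of unity in $\nu$. We obtain functions $b^l(\zeta,\nu)$, holomorphic in $\zeta$ near $0$ and smooth in $\nu$, such that $\sum_lb^l\kappa^l_j=1$ on the complex line $\zeta\cdot\nu^\perp=0$. Therefore
\begin{equation}\label{divide}
 \sum_lb^l(\zeta,\nu)\kappa^l_j(\zeta)=1+(\zeta\cdot\nu^\perp)\,g_j(\zeta,\nu),
\end{equation}
where $g_j$ is again holomorphic in $\zeta$ near $0$ and smooth in $\nu$.

Fix a small admissible $\eta$, and let $B^l_\nu=b^l(-h\nabla,\nu)\rho_\varepsilon$. Apply Lemma~\ref{lem:kernel}(i) to each local weight minus its value at $t=0$. For small $\eta$, this shows that the kernel of each nonzero local weight is positive. Hence
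\begin{equation}\label{positive}
 B^l_\nu\ge0,\qquad h^2\sum_{l,p}B^l_\nu(p-v)=\sum_lb^l(0,\nu)=1 .
\end{equation}

\emph{Main field.} Let $\mu=|\nabla x^*|$. Since $z$ is Lipschitz, integration by parts in \eqref{opt} gives $\int z\cdot\mathrm d\nabla x^*=\mu(\R^2)$. So $\nabla x^*=z\mu$, and $|z|=1$ holds $\mu$-almost everywhere. Set
\[
 Q^l(p)=\int B^l_{z(v)}(p-v)\,z(v)\,\mathrm d\mu(v).
\]
By \eqref{positive}, $h^2\sum_{l,p}|Q^l(p)|\le\TV(x^*)$. By \eqref{divide},
\[
 \sum_l\kappa^l_j(-h\nabla)Q^l_j=\partial_j(\rho_\varepsilon*x^*)-\kappa^1_j(-h\nabla)R_j ,
\]
where
\[
 R_j(p)=h\int z(v)^\perp\cdot\nabla_1G_j\big(p-v,z(v)\big)\,\mathrm d\mu(v),\qquad
 G_j(\cdot,\nu)=\nu_j\,\frac{g_j(-h\nabla,\nu)}{\kappa^1_j(-h\nabla)}\,\rho_\varepsilon .
\]
Here $\nabla_1$ and $\nabla_2$ denote the gradients in the first and second arguments. Thus the fields $Q^1+R,Q^2,\dots,Q^n$ satisfy \eqref{transfer}.

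\emph{Correction.} Extend $G_j$ to all $\nu\in\R^2$ by composing with $\nu/|\nu|$ and multiplying by a cutoff in $|\nu|$. Lemma~\ref{lem:kernel}(i) gives
\[
 |G_j|+h|\nabla_1G_j|+|\nabla_2G_j|\le C\rho_\varepsilon .
\]
The finite measure $z^\perp\mu=(\nabla x^*)^\perp$ is divergence free. It therefore annihilates the gradient of every bounded $C^1$ function with bounded gradient. Apply this to $v\mapsto G_j(p-v,\tilde z(v))$, where $\tilde z$ is a mollification of $z$. The chain rule gives
\[
 \Big|\int z(v)^\perp\cdot\nabla_1G_j\big(p-v,\tilde z(v)\big)\,\mathrm d\mu(v)\Big|
 \le C\,\mathrm{Lip}(z)\,(\rho_\varepsilon*\mu)(p).
\]
Letting $\tilde z\to z$, we obtain $|R|\le Ch\,\rho_\varepsilon*\mu$ by dominated convergence. Hence $h^2\sum_p|R(p)|\le Ch$, which proves \eqref{goal}.
\end{proof}

\subsection{Unopposed Directions Force a Slower Rate}
For the converse, we test the constraint $K^*\hat q=D\hat x$ with divergence-free fields concentrated near the edge. If the edge were too sharp, the defects would contribute a term of one sign which nothing could cancel.

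\begin{theorem}\label{th:lower}
Let $u$ be the disc, and suppose that $\Sigma(K)$ is infinite. Then there is $\gamma>0$ such that $\cL_h(K)\ge h^{1-\gamma}$ for all small $h$. If all filters have the same order $k$, then
\[
 c\,h^{\alpha(k)}\le\cL_h(K)\le C\,h^{\alpha(k)} .
\]
\end{theorem}
\begin{proof}
Write $\cL=\cL_h(K)$, $\Delta=h^{\alpha(k^+)}$ and $\nu(p)=p/|p|$, with $\nu(0)$ arbitrary. Functions on $\Sp$ are extended to the plane by composing with $\nu$. Define
\[
 \mu_l=h^2\sum_p|\hat q^l(p)|\,\delta_p,\qquad\mu=\sum_l\mu_l .
\]
By Remark~\ref{rem:sign}, there is a closed arc on which $\nu_1\nu_2P_l(\nu)$ is nonzero for every $l$ and has a sign depending only on $k_l$. Fix a smooth nonzero $\chi:\Sp\to[0,1]$ supported in this arc, and let
\[
 M_k=\sum_{l:\,k_l=k}\int\chi\,\mathrm d\mu_l .
\]
For a width $w\in[h,1/4]$, put
\[
 N_w=\{p:\ \big||p|-1\big|\le w\},\qquad\theta=h/w,\qquad\sigma=\sqrt{(\cL+h)/w}\ \ge\theta .
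\]
All constants below are independent of $w$.

\emph{Step 1: direction and mass of $\hat q$.} Since $|z|\le1$, every $q\in\R^2$ satisfies $\big|q-|q|z\big|^2\le2|q|(|q|-q\cdot z)$. Theorem~\ref{th:all}, \eqref{mass} and the Cauchy--Schwarz inequality give
\begin{equation}\label{align}
 \cL\le C\Delta,\qquad h^2\sum_{l,p}\big|\hat q^l-|\hat q^l|z\big|\le C\sqrt\Delta .
\end{equation}
The proof of that theorem also gives $E_h(\hat x)-E(x^*)\le C\Delta$. So \eqref{identity} and \eqref{opt} imply
\begin{equation}\label{total}
 \mu(\R^2)\le\TV(x^*)+C(\sqrt\cL+\Delta).
\end{equation}

\emph{Step 2: concentration near the circle.} Let $Y$ be a compactly supported Lipschitz field. Let $y_j(p)$ be the mean of $Y_j$ over the pixel side with midpoint $p+he_j/2$, as in Raviart--Thomas interpolation. By the divergence theorem on each pixel,
\begin{equation}\label{test}
 \langle\hat q,Ky\rangle=\langle D\hat x,y\rangle=-\int\hat x\,\dv Y .
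\end{equation}
Take $Y=-\psi(\nu)\,\big(1-\big||p|-1\big|/w\big)_+\,\nu$ with $\psi=1$ or $\psi=\chi$. Then $\|\dv Y\|\le Cw^{-1/2}$, and $|K^ly-Y|\le C\theta$ on the grid. Replacing $\hat x$ by $x^*$ in \eqref{test} costs at most $C\sigma$, so
\[
 \int_{N_w}\psi\,\mathrm d\mu\ge(1-2\lambda)\int_{\Sp}\psi-C\sigma .
\]
We combine the case $\psi=1$ with \eqref{total}, and we use the case $\psi=\chi$ with $w=1/4$. For small $h$, this yields
\begin{equation}\label{concentrate}
 \mu(\R^2\setminus N_w)\le C(\sigma+\Delta),\qquad\sum_kM_k\ge c .
\end{equation}

\emph{Step 3: a divergence-free test field.} Fix $1\le k\le k^+$. Choose $\Phi\in C_c^\infty(-2,2)$ such that $F=\Phi'$ satisfies $F^{(k)}=1$ on $[-1,1]$. Let
\[
 t(p)=\frac{|p|-1}w,\qquad
 Y=\big(\nabla[w\,\chi(\nu)\Phi(t)]\big)^\perp=\chi(\nu)F(t)\,\nu^\perp+O(w).
\]
Then $\dv Y=0$. The fields $K^ly$ are uniformly bounded. They vanish outside an annulus of width $O(w)$, on which $z=-\nu+O(w)$. Hence \eqref{test} and \eqref{align} give
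\begin{equation}\label{zero}
 \Big|\sum_l\int\nu\cdot K^ly\,\mathrm d\mu_l\Big|\le C(w+\sqrt\Delta).
\end{equation}
We can write $(K^ly)_j(p)=\int Y_j(p+hb)\,\mathrm d\pi^l_j(b)$, where $\pi^l_j$ is a compactly supported signed measure independent of $h$. By \eqref{symbol},
\[
 \int e^{\zeta\cdot b}\,\mathrm d(\pi^l_1-\pi^l_2)(b)=s(\zeta_1)s(\zeta_2)\,d^l(\zeta)=P_l(\zeta)+O(|\zeta|^{k_l+1}).
\]
For $p$ in the annulus and bounded $b$, we have $\nu(p+hb)=\nu(p)+O(h)$ and $t(p+hb)=t(p)+\theta\,\nu(p)\cdot b+O(h)$. Taylor expansion of $F$ now gives, at every grid point,
\begin{align*}
 \nu\cdot K^ly&=\chi(\nu)\,\nu_1\nu_2\int F(t+\theta\,\nu\cdot b)\,\mathrm d(\pi^l_1-\pi^l_2)(b)+O(w)\\
 &=\chi(\nu)\,\nu_1\nu_2\big[\theta^{k_l}P_l(\nu)F^{(k_l)}(t)+O(\theta^{k_l+1})\big]+O(w).
\end{align*}
Insert this in \eqref{zero}. Apart from the $O(w)$ terms, the filters of order above $k$ contribute $O(\theta^{k+1})$, and those of order $i<k$ contribute $O(M_i)$. For the filters of order $k$, we have $F^{(k)}(t)=1$ on $N_w$, and the factors $\nu_1\nu_2P_l$ have a common sign on the support of $\chi$. Their total contribution therefore has modulus at least
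\[
 \theta^k\big(cM_k-C\mu(\R^2\setminus N_w)-C\theta\big).
\]
With \eqref{concentrate}, we conclude that
\begin{equation}\label{recursion}
 M_k\le C\Big[\sigma+\theta^{-k}\Big(w+\sqrt\Delta+\sum_{i<k}M_i\Big)\Big].
\end{equation}

\emph{Step 4: choice of the width.} Suppose first that all filters have order $k$, so that $\Delta^{k+1/2}=h^k$. The upper bound is in \eqref{align}. If the lower bound fails, then $\cL=o(\Delta)$ along a sequence $h\to0$. Take $w=\sqrt{(\cL+h)\Delta}$. Then $h\le w=o(\Delta)$, $\sigma\to0$ and
\[
 \theta^{-k}(w+\sqrt\Delta)\le2(w/\Delta)^k\to0 .
\]
By \eqref{recursion}, $M_k\to0$. This contradicts \eqref{concentrate}.

In the general case, if no $\gamma$ exists, then $\cL\le h^{1-o(1)}$ along a sequence. We show by induction on $k$ that $\sqrt\Delta+\sum_{i<k}M_i=O(h^{\beta})$ along it, for some $\beta=\beta_k\in(0,1/3]$. For $k=1$ this holds with $\beta=1/3$. Given the bound for $k$, take $\theta=h^{\beta/(2k)}$. Then $w\le h^\beta$ and $\sigma\le h^{\beta/(4k)-o(1)}$, so \eqref{recursion} gives $M_k=O(h^{\beta/(5k)})$. This completes the induction. Thus $\sum_kM_k\to0$, which again contradicts \eqref{concentrate}.
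\end{proof}

\section{Consequences for Learning and Filter Design}
\subsection{Generic and Learned Banks}
Define the \emph{misalignment} of a filter as the difference between the points at which it interpolates the two components:
\[
 m^l=\sum_a\xi^l_1(a)\,(a+e_1/2)-\sum_a\xi^l_2(a)\,(a+e_2/2)\in\R^2 .
\]
Then $d^l(\zeta)=m^l\cdot\zeta+O(|\zeta|^2)$, and a common location means $m^l=0$. Let $H(K)=\conv\{m^1,\dots,m^n\}$.

\begin{corollary}\label{cor:generic}
If $0$ is an interior point of $H(K)$, then $\cL_h(K)=O(h)$ under Assumption~\ref{as:lip}. If $0\notin H(K)$, then the loss for the disc has exact order $h^{2/3}$. For $r\ge2$, Lebesgue-almost every bank satisfying Assumption~\ref{as:filter} falls into one of these two cases.
\end{corollary}
\begin{proof}
In the first case, every $\nu$ admits $l,l'$ with $m^l\cdot\nu>0>m^{l'}\cdot\nu$. So $\Sigma(K)$ is empty by Remark~\ref{rem:sign}, and Theorem~\ref{th:upper} applies. In the second case all orders equal one. By separation, all $m^l\cdot\nu$ are positive on an arc, so Theorem~\ref{th:lower} applies. In any other case, some $m^l$ vanishes or two of them are linearly dependent. For $r\ge2$ this defines a null set, because the affine map from a filter to its misalignment is onto $\R^2$.
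\end{proof}

Hence, for $n\le2$ almost every bank has the same rate as forward differences. For $n\ge3$ and $r\ge2$, including the sizes used in \cite{BEPSW}, both rates occur on open sets of banks. Successful training rules out the slow open set.

\begin{corollary}\label{cor:learn}
Let $u$ be the disc. Let $\mathcal K$ be a compact set of banks, with fixed number of filters and fixed squares of support, which contains a bank with empty $\Sigma$. Suppose that $K_h\in\mathcal K$ satisfy
\[
 \cL_h(K_h)\le\inf_{K\in\mathcal K}\cL_h(K)+o(h^{2/3}).
\]
Then every cluster point $\bar K$ of $K_h$ as $h\to0$ satisfies $0\in H(\bar K)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:upper}, $\cL_h(K_h)=o(h^{2/3})$. Suppose that $0\notin H(\bar K)$. All banks near $\bar K$ then have only filters of order one. They share a range of admissible $\eta$, a bound $\|d^l\|_\eta\le C\eta$, and an arc on which all $\nu_1\nu_2\,m^l\cdot\nu$ have one sign and are bounded away from zero. So the constants in Steps 1--3 of the proof of Theorem~\ref{th:lower} are uniform near $\bar K$. Step 4 with $k=1$, applied along a subsequence $K_h\to\bar K$, gives a contradiction.
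\end{proof}

\begin{remark}
The optimal rate can also be built into the parametrization. Prescribing $m^1,m^2,m^3$ as the vertices of a triangle around the origin amounts to six linear constraints, and every bank satisfying them has empty $\Sigma$. Alternatively, it suffices that the bank contain one filter with $m\ne0$ together with its rotations by quarter turns. Their misalignments are $\pm m$ and $\pm m^\perp$.
\end{remark}

\subsection{Hand-Crafted Schemes}
Write $c_j=\cosh(\zeta_j/2)$ and $s_j=s(\zeta_j)$. Condat's scheme \cite{Condat} uses bilinear interpolation to the pixel centres and to the midpoints of the two kinds of pixel sides. The three defects are
\[
 \frac{c_1}{s_1}-\frac{c_2}{s_2},\qquad
 e^{\zeta_1/2}\Big(\frac1{s_1}-\frac{c_1c_2}{s_2}\Big),\qquad
 e^{\zeta_2/2}\Big(\frac{c_1c_2}{s_1}-\frac1{s_2}\Big).
\]
Since $c_j=1+\zeta_j^2/8+\cdots$ and $s_j=1+\zeta_j^2/24+\cdots$, their leading terms are
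\[
 \frac{\zeta_1^2-\zeta_2^2}{12},\qquad-\frac{2\zeta_1^2+\zeta_2^2}{12},\qquad\frac{\zeta_1^2+2\zeta_2^2}{12}.
\]
The last two have opposite signs in every direction. Theorems~\ref{th:all} and \ref{th:upper} therefore give the following.

\begin{corollary}\label{cor:condat}
Condat's discretization satisfies $\cL_h=O(h)$ under Assumption~\ref{as:lip}, and $\cL_h=O(h^{4/5})$ for every $u\in BV\cap L^\infty$. Both bounds remain true if the pixel-centre filter is removed.
\end{corollary}

Forward differences correspond to $\xi_j=\delta_0$, and backward differences to $\xi_j=\delta_{-e_j}$. With $\varphi(t)=t/(1-e^{-t})$, their defects are $\varphi(\pm\zeta_1)-\varphi(\pm\zeta_2)$. Each is $\zeta_1-\zeta_2$ times an analytic function with value $\pm1/2$ at the origin. So these two filters are opposed in every direction, although neither has a common location. In contrast, the pixel-centre filter has a common location but is suboptimal on its own. Table~\ref{tab} collects the rates.

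\begin{table}[ht]
\centering
\caption{Squared $L^2$ error. The entries for the disc are exact orders. The last column gives upper bounds for all $u\in BV\cap L^\infty$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Bank & Order & Common location & Disc & All data\\
\midrule
Forward differences & 1 & no & $h^{2/3}$ & $h^{2/3}$\\
Forward and backward differences & 1 & no & $h$ & $h^{2/3}$\\
Pixel centres only & 2 & yes & $h^{4/5}$ & $h^{4/5}$\\
Condat & 2 & yes & $h$ & $h^{4/5}$\\
Best single $5\times5$ filter & 9 & yes & $h^{18/19}$ & $h^{18/19}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Number and Size of the Filters}
\begin{corollary}\label{cor:size}
\begin{enumerate}
\item[(i)] Among single $r\times r$ filters, the best rate for the disc is exactly $h^{(4r-2)/(4r-1)}$.
\item[(ii)] Among banks with $n\ge2$ and $r\ge2$, the best rate for the disc is exactly $h$.
\item[(iii)] If the size may grow as $h\to0$, a single filter with $r=\lceil\log_4(1/h)\rceil$ achieves $\cL_h=O(h)$ for every $u\in BV\cap L^\infty$, without Assumption~\ref{as:lip}.
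\end{enumerate}
\end{corollary}
\begin{proof}
A single filter has $\Sigma(K)=\Sp$, so (i) follows from Theorem~\ref{th:lower} and Lemma~\ref{lem:order}. Condat's two side filters have size $2\times2$, and adding filters cannot enlarge $\Sigma$. So (ii) follows from Theorem~\ref{th:upper} and Remark~\ref{rem:disc}.

For (iii), the function $\Psi(v)=v/((1+v)\log(1+v))$ is holomorphic and nonzero for $|v|<1$. It satisfies $\Psi(0)=1$ and $\Psi(e^t-1)=e^{-t/2}s(t)$. Let $T_r$ be its Taylor polynomial of degree $r-1$, and define the kernels by
\[
 \sum_a\xi_j(a)e^{\zeta\cdot a}=T_r(e^{\zeta_j}-1).
\]
They satisfy Assumption~\ref{as:filter}, and $\kappa_j=(T_r/\Psi)(e^{\zeta_j}-1)$. Take $\eta=1/15$. On the corresponding polydisc, $|e^{\zeta_j}-1|\le1/4$. Cauchy's estimates on $|v|=1/2$ give $\|\kappa_j-1\|_\eta\le C2^{-r}$ with an absolute constant. So $\eta$ is admissible for large $r$, and \eqref{uniform} yields $\cL_h\le C(h+4^{-r})$.
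\end{proof}

\section{Conclusions}
We related the accuracy of a filter-based discretization of the total variation to the signs of the defects of its filters. Common locations and larger kernels can raise the order of a filter, but no single fixed filter attains the optimal rate. Opposed pairs do attain it. This proves the optimal rate for Condat's scheme and gives a first-moment test that can be checked, or imposed, during bilevel training.

Some questions remain open. Our criterion does not decide the banks for which $\Sigma(K)$ is finite and nonempty, which form a null set. We also do not know whether a fixed bank can attain the rate $h$ for all data without Assumption~\ref{as:lip}. Finally, our loss measures the distance to the continuous solution for normalized filters. Training against clean natural images, as in \cite{BEPSW}, can also change the regularizer itself, and our results do not address that effect.

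\end{document}
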